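# Almost complete convergence of a linear Robbins–Monro procedure without a spectral gap: logarithmic and tower thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Robbins–Monro procedure for a bounded linear operator $A$ in a Hilbert space. The errors are bounded, centered and i.i.d., and the steps are deterministic and positive, with $\sum a_k=\infty$ and $\sum a_k^2<\infty$. If all such errors are allowed, the spectral condition used by Maouche is necessary for almost complete convergence from every starting point.

For a fixed error law, assuming only that $e^{-tA}\to0$ strongly, we give a logarithmic convergence criterion for the steps $a/k^\theta$, $1/2<\theta\le1$. We also give a criterion for the existence of a convergent step, whose threshold is a tower of exponentials. Both criteria are sufficient for every bounded centered law, and necessary for errors with finite-dimensional range. For $\theta=1$ and for the free step, necessity extends to infinite-dimensional errors satisfying a small-ball condition.

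For an explicit well-conditioned Fredholm system of the second kind, the convergent exponents in $(1/2,1]$ are exactly $3/4<\theta<1$.

## Introduction

Stochastic approximation solves an equation from repeated noisy measurements, using each measurement once. Its behavior depends on the choice of step and on how fast the dynamics forgets old errors.

Let $H\neq\{0\}$ be a real separable Hilbert space, let $A$ be a bounded operator on $H$, and let $x_{ex}$ solve $Ax=u_{ex}$. The Robbins–Monro procedure [13] is

$$X_{k+1}=X_k-a_k[AX_k-u_{ex}-\xi_k].\tag{1}$$

Throughout, the errors $\xi_k$ are i.i.d. and centered, with $\|\xi_k\|\le b$. A deterministic step $(a_k)$ is *admissible* if

$$a_k>0,\qquad \sum a_k=\infty,\qquad \sum a_k^2<\infty.\tag{2}$$

Continuing [8], Maouche [7] obtained exponential upper bounds for $a_k=a/k^\theta$, $1/2<\theta\le1$, when the spectrum $\Lambda(A)$ satisfies

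$$\inf\{\operatorname{Re}\lambda:\lambda\in\Lambda(A)\}>0.\tag{3}$$

He asked which steps give almost complete (a.co.) convergence, that is, complete convergence in the sense of [4], and singled out $\theta=1$. His bound $2\exp(-c\varepsilon^2k^\theta)$ for $\theta<1$ is in fact summable too, so under (3) this mode of convergence does not separate the exponents.

Our aim is to determine how far (3) can be relaxed. It cannot be relaxed if all bounded errors are allowed (Theorem 2.3). For a fixed error law it can be replaced by strong stability of $e^{-tA}$ together with a very slow decay of old errors. Under the assumptions on the errors stated in the abstract, we find the exact decay needed for each power step (Theorem 2.6) and for a freely chosen admissible step (Theorem 2.8). Under the same assumptions, the step $a/k$ is the *most demanding* of the power steps. We also construct two problems that each have a convergent admissible step but have none in common.

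Almost sure convergence in the spectrally stable case is treated in [17, 11], and recent tail bounds are given in [1]. Matrices with imaginary eigenvalues are considered in [10], for averaged iterates in mean square. Complete convergence of scalar weighted sums is studied in [5, 6]. We know of no earlier necessary and sufficient condition for a.co. convergence of (1) when (3) fails.

Two ideas in the proofs are borrowed. The separation of a random sum into an $\ell^1$ part and an $\ell^2$ part follows Montgomery-Smith [9] and Dilworth and Montgomery-Smith [2]. The use of random translates with random signs follows Stein [15].

## 1. Preliminary results

Constants $C,c>0$ may change from line to line. They may depend on $A$, the error law and the step. Put

$$t_n=\sum_{k\le n}a_k,\qquad P_{n,k}=\prod_{j=k+1}^n(I-a_jA),\qquad S_n(J)=\sum_{k\in J}a_kP_{n,k}\xi_k,$$

and $S_n=S_n(\{1,\dots,n\})$. Iterating (1) gives

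$$X_{n+1}-x_{ex}=P_{n,0}(X_1-x_{ex})+S_n.\tag{4}$$

Let $\Xi$ be the support of the error law. Define

$$\sigma(h)=\sup_{y\in\Xi}|\langle h,y\rangle|,\qquad f_h(s)=\sigma(e^{-sA^*}h),\qquad W(\tau,t)=\sup_{\|h\|\le1}\int_t^{t+\tau}f_h(s)\,ds.$$

Here $\sigma$ is a continuous seminorm. The function $W$ does not depend on the step. It measures the largest effect of errors that act for a time $\tau$ and are then left to decay for a time $t$. Its discrete counterpart is

$$D_n(J)=\sup_{\|h\|\le1}\sum_{k\in J}a_k\sigma(P_{n,k}^*h),$$

and $\|S_n(J)\|\le D_n(J)$ almost surely.

The hypothesis replacing (3) is strong stability:

$$e^{-tA}x\to0\quad(t\to\infty)\quad\text{for every }x\in H.\tag{S}$$

Under (S), $M=\sup_{t\ge0}\|e^{-tA}\|$ is finite by uniform boundedness. Translating $f_h$ by $r\ge0$ amounts to replacing $h$ by $e^{-rA^*}h$. Covering an interval by intervals of length $\tau$ therefore gives

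$$W(\tau',t')\le M\lceil\tau'/\tau\rceil\,W(\tau,t)\qquad(\tau,\tau'>0,\ t'\ge t\ge0).\tag{5}$$

**Lemma 1.1.** *For an admissible step there are $C$ and $k_0\ge1$ with the following properties.*

*1) For $0\le k\le n$ and $y\in H$, we have $\|P_{n,k}y\|\le C\|e^{-(t_n-t_k)A}y\|$. If $k\ge k_0$, then also $\|e^{-(t_n-t_k)A}y\|\le C\|P_{n,k}y\|$.*

*2) Let $J\subset\{1,\dots,n\}$ and $E_J=\bigcup_{k\in J}[t_n-t_k,t_n-t_{k-1})$. Then*

$$D_n(J)\le C\sup_{\|h\|\le1}\int_{E_J}f_h.$$

*If $J\subset\{k_0,\dots,n\}$, this supremum is also at most $CD_n(J)$.*

*Proof.* Put $\alpha=1+\|A\|$ and choose $k_0$ with $a_j\le1/(4\alpha)$ for $j>k_0$. For $0\le r\le\sup_j a_j$, let

$$F(z)=e^{rz}\prod_{j=k+1}^n(1-a_jz)e^{a_jz}.$$

Then $P_{n,k}=F(A)e^{-sA}$, where $s=t_n-t_k+r$.

For complex $w$ we have $|(1-w)e^w|\le e^{|w|^2/2}$, and $|(1-w)e^w|\ge e^{-|w|^2}$ when $|w|\le1/2$. By (2), $|F|\le C$ on the disc $|z|\le2\alpha$, uniformly in $n,k,r$. The same holds for $1/F$ when $k\ge k_0$. By Cauchy's estimates, the $l$-th Taylor coefficients of these functions, which are real, are bounded by $C(2\alpha)^{-l}$. Taking $r=0$ proves 1).

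Let $\|h\|\le1$ and $h_l=(A^*/\alpha)^lh$. These vectors lie in the unit ball and do not depend on $k$ or $s$. For $s\in[t_n-t_k,t_n-t_{k-1})$, the Taylor expansions give

$$\sigma(P_{n,k}^*h)\le C\sum_{l\ge0}2^{-l}f_{h_l}(s),\qquad f_h(s)\le C\sum_{l\ge0}2^{-l}\sigma(P_{n,k}^*h_l),$$

the second for $k\ge k_0$. Integrating over this interval, which has length $a_k$, and summing over $k\in J$ proves 2). ∎

Under (S), the operators $P_{n,k}$ are thus uniformly bounded.

**Lemma 1.2.** *Assume (S). For $t\ge0$, $L>0$, $\|h\|\le1$ and measurable $E\subset[t+L,t+2L]$,*

$$\int_Ef_h\le4M\sqrt{|E|/L}\;W(L,t).$$

*Proof.* Suppose $|E|>0$. Put $p=|E|/(2L)$ and $\nu=\lceil1/p\rceil\le4L/|E|$. Take $r_1,\dots,r_\nu$ uniform on $[0,2L]$ and symmetric signs $\epsilon_1,\dots,\epsilon_\nu$, all independent. The vector $g=\sum_i\epsilon_ie^{-r_iA^*}h$ satisfies $\mathbb E\|g\|\le M\sqrt\nu$.

Fix $s\in[t,t+L]$. By Jensen's inequality, the mean of $f_g(s)$ over the signs is at least $\max_if_h(s+r_i)$. Each $s+r_i$ is uniform on an interval of length $2L$ containing $E$. Using the first index $i$ for which $s+r_i\in E$, we get

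$$\mathbb Ef_g(s)\ge\frac{1-(1-p)^\nu}{|E|}\int_Ef_h\ge\frac1{2|E|}\int_Ef_h.$$

Integration in $s$ yields $\frac L{2|E|}\int_Ef_h\le M\sqrt\nu\,W(L,t)$, which gives the claim. ∎

The lower bounds use a small-ball condition. For $\beta\ge0$, we say that $(\mathrm N_\beta)$ holds if there are $\kappa>0$ and $B\ge1$ such that

$$\mathbb P\big(\langle h,\xi_1-\xi_2\rangle\ge\kappa\sigma(h)-\delta\|h\|\big)\ge\exp(-B\delta^{-\beta})\qquad(h\in H,\ 0<\delta\le1).$$

**Lemma 1.3.** *1) Errors with values in a finite-dimensional subspace satisfy $(\mathrm N_0)$.*

*2) Let $\xi_1=\sum_i\zeta_iv_i$, where the $v_i$ are orthogonal and $\|v_i\|=O(i^{-\alpha})$ with $\alpha>1/2$. Suppose the $\zeta_i$ are i.i.d., centered and nondegenerate, with $|\zeta_i|\le1$. Then $(\mathrm N_\beta)$ holds with $\beta=2/(2\alpha-1)$.*

*Proof.* Write $Y=\langle h,\xi_1-\xi_2\rangle$, which is symmetric.

1) Both $\sigma(h)$ and $(\mathbb EY^2)^{1/2}$ depend only on the projection of $h$ onto the span of $\Xi$, and both are norms on that span. Hence $\mathbb EY^2\ge2\kappa^2\sigma(h)^2$ for some $\kappa\in(0,1]$. Since $|Y|\le2\sigma(h)$, it follows that $\mathbb P(Y\ge\kappa\sigma(h))\ge\kappa^2/8$.

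2) Here $Y=\sum_i\langle h,v_i\rangle(\zeta_i-\zeta_i')$, with independent copies $\zeta_i'$. Choose $\kappa\in(0,1]$ with $p=\mathbb P(\zeta_1-\zeta_1')\big([\kappa,\infty)\big)>0$, that is, with $\zeta_1-\zeta_1'\ge\kappa$ having positive probability $p$. With probability at least $p^l/2$, the $i$-th term is at least $\kappa|\langle h,v_i\rangle|$ for every $i\le l$, and the remainder is nonnegative.

We have $\sigma(h)\le\sum_i|\langle h,v_i\rangle|$. On this event, the Cauchy–Schwarz and Bessel inequalities therefore give

$$Y\ge\kappa\sigma(h)-Cl^{1/2-\alpha}\|h\|.$$

Take $l=\lceil(C/\delta)^\beta\rceil$. ∎

Define the tower of exponentials by $T_0=1$ and $T_{j+1}=2^{T_j}$.

**Lemma 1.4.** *If $y_j\ge1$ and $y_{j+1}\le2^{y_j^r}$ for an integer $r\ge1$, then there is $j_0$ such that $2ry_j\le T_{j+j_0}$ for all $j\ge1$.*

*Proof.* Since $2r\le2^r$, the numbers $z_j=2ry_j^r$ satisfy $z_{j+1}\le2^{z_j}$. Choose $j_0$ with $z_1\le T_{1+j_0}$ and use induction. ∎

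## 2. Exponential inequalities and convergence criteria

**Definition 2.1.** A step is *convergent* if, for every deterministic $X_1\in H$ and every $\varepsilon>0$,

$$\sum_n\mathbb P(\|X_{n+1}-x_{ex}\|>\varepsilon)<\infty.$$

The next lemma shows that assuming (S) loses nothing.

**Lemma 2.2.** *If some admissible step is convergent, then (S) holds. Under (S), an admissible step is convergent if and only if $S_n\to0$ a.co.*

*Proof.* Comparing two starting points in (4) gives $P_{n,0}x\to0$ for every $x$. By Lemma 1.1, $e^{-tA}P_{k_0,0}x\to0$ along $t=t_n-t_{k_0}$. These times tend to infinity with bounded gaps, so the limit holds as $t\to\infty$.

The factors of $P_{k_0,0}$ can be removed one at a time. Indeed, let $z(t)=e^{-tA}y$ and $a>0$. If $z+az'=e^{-tA}(I-aA)y$ tends to zero, so does $z$, by variation of constants. This proves (S).

The second assertion follows from (4) and Lemma 1.1. ∎

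**Theorem 2.3.** *If (3) fails, there is a symmetric error law on the unit sphere for which no admissible step is convergent.*

*Proof.* By Lemma 2.2 we may assume (S). The spectral radius of $e^{-tA}$ is at least one, so there are unit vectors $v_j$ with $\|e^{-4^jA}v_j\|\ge1/2$. Then $\|e^{-sA}v_j\|\ge1/(2M)$ for $0\le s\le4^j$. Give mass $2^{-j-1}$ to each of $\pm v_j$, $j\ge1$.

Fix an admissible step. For large $j$ and $2^j\le n<2^{j+1}$, we have $t_n\le4^j$. Lemma 1.1 gives $\|a_{k_0}P_{n,k_0}v_j\|>\varepsilon$, with $\varepsilon>0$ independent of $j$ and $n$. The other terms of $S_n$ are symmetric and independent of $\xi_{k_0}$. Hence

$$\mathbb P(\|S_n\|>\varepsilon)\ge\tfrac12\mathbb P(\|a_{k_0}P_{n,k_0}\xi_{k_0}\|>\varepsilon)\ge2^{-j-1}.$$

Every large dyadic block thus contributes at least $1/2$ to the series. ∎

We now fix the error law and begin with an exponential inequality from below.

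**Theorem 2.4.** *Assume (S) and $(\mathrm N_\beta)$, and let the step be admissible. For $k_0<m\le n$ and $0<\delta\le1$,*

$$\mathbb P\big(\|S_n\|\ge c\,W(t_m-t_{k_0},t_n-t_m)-C\delta t_m\big)\ge\tfrac14\exp(-Bm\delta^{-\beta}).$$

*Proof.* Let $J=\{k_0+1,\dots,m\}$, so that $E_J=[t_n-t_m,t_n-t_{k_0})$. Choose $\|h\|\le1$ attaining at least half of $D_n(J)$. With independent copies $\xi_k'$,

$$\langle h,S_n-S_n'\rangle=\sum_{k\le n}a_k\langle P_{n,k}^*h,\xi_k-\xi_k'\rangle.$$

Apply $(\mathrm N_\beta)$ to each term indexed by $J$. The sum of the other terms is symmetric and independent of these. So, with probability at least $\frac12\exp(-Bm\delta^{-\beta})$,

$$\|S_n-S_n'\|\ge\tfrac\kappa2D_n(J)-C\delta t_m.$$

Conclude by Lemma 1.1 and the inequality $\mathbb P(\|S_n-S_n'\|\ge2r)\le2\mathbb P(\|S_n\|\ge r)$. ∎

**Corollary 2.5.** *Under the same assumptions, put $m^+=2\lceil\exp(Bm(1+t_m)^{2\beta})\rceil$. If the step is convergent, then*

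$$W(t_m-t_{k_0},\,t_{m^+}-t_m)\to0.\tag{6}$$

*Proof.* Take $\delta=(1+t_m)^{-2}$, so that $\delta t_m\to0$. For $m^+/2\le n\le m^+$ we have $n\ge m$, and (5) gives

$$W(t_m-t_{k_0},t_n-t_m)\ge M^{-1}W(t_m-t_{k_0},t_{m^+}-t_m).$$

If (6) fails, there are therefore $\varepsilon>0$ and infinitely many $m$ such that $\mathbb P(\|S_n\|>\varepsilon)\ge1/(2m^+)$ throughout this range of $n$. Each such range contributes at least $1/4$ to the series, which contradicts its convergence. ∎

For the upper bounds we use two published inequalities.

*Pinelis [12, Theorem 3.5].* For independent centered vectors $\eta_k\in H$ with $\|\eta_k\|\le b_k$,

$$\mathbb P\Big(\Big\|\sum\eta_k\Big\|\ge\varepsilon\Big)\le2\exp\Big(-\frac{\varepsilon^2}{2\sum b_k^2}\Big).$$

*Talagrand [16, Section 4.1].* Let $G,G'$ be measurable sets in a finite product of probability spaces, and let $r>0$. Suppose that for each $y\in G'$ there are $\alpha_k\ge0$ with $\sum\alpha_k^2\le1$ and $\sum_{k:\,y_k\ne y_k'}\alpha_k\ge r$ for all $y'\in G$. Then $\mathbb P(G)\mathbb P(G')\le e^{-r^2/4}$.

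Under (S), Lemma 1.1 and Pinelis' inequality give, for $1\le m<n$,

$$\|S_n(\{1,\dots,m\})\|\le CW(t_m,t_n-t_m)\quad\text{a.s.},\tag{7}$$

$$\mathbb P\big(\|S_n(\{m+1,\dots,n\})\|>\varepsilon\big)\le2\exp\Big(-\frac{c\varepsilon^2}{\sum_{m<k\le n}a_k^2}\Big).\tag{8}$$

**Theorem 2.6.** *Assume (S), and let $a_k=a/k^\theta$ with $a>0$ and $1/2<\theta\le1$. Put*

$$\ell_\theta(t)=(\ln t)^{1-\theta}\quad(\theta<1),\qquad \ell_1(t)=\ln t.$$

*1) The step is convergent if*

$$W(\ell_\theta(t),t)\to0\qquad(t\to\infty).\tag{9}$$

*2) Condition (9) is necessary under $(\mathrm N_0)$. For $\theta=1$, it is necessary whenever $(\mathrm N_\beta)$ holds for some $\beta\ge0$.*

*Proof.* 1) Fix $\varepsilon>0$ and let $n$ be large.

Suppose first that $\theta=1$, and take $m=\lceil(\ln n)^2\rceil$. Then $t_m\asymp\ln\ln n\asymp\ell_1(t_n-t_m)$. By (5) and (9), the bound (7) tends to zero. The bound (8) is at most $2\exp(-c\varepsilon^2(\ln n)^2)$, which is summable.

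Suppose now that $\theta<1$. Put

$$m=\lceil\ln n\rceil,\qquad w_n=W(\ell_\theta(t_n/2),t_n/2)+1/n.$$

Then $w_n\to0$ and $\ell_\theta(t_n/2)\asymp m^{1-\theta}\asymp t_m$. Let $q$ be the smallest number of the form $2^im$ with $q\ge\sqrt n$.

By (5) and (7), the terms $k\le m$ contribute at most $Cw_n$. By (8), the contribution of the terms $k>q$ exceeds $\varepsilon$ with probability at most $2\exp(-c\varepsilon^2n^{\theta-1/2})$, which is summable. It remains to treat $m<k\le q$.

Split this range into the blocks $J_i=\{2^im+1,\dots,2^{i+1}m\}$, $i\ge0$. Each $E_{J_i}$ is an interval $[t+L,t+2L)$ with

$$L\asymp(2^im)^{1-\theta},\qquad t\ge t_n-2t_q\ge t_n/2.$$

By (5), $W(L,t)\le C2^{i(1-\theta)}w_n$. If $J\subset J_i$ has $j$ elements, then $|E_J|/L\le2j/(2^im)$. Lemmas 1.1 and 1.2 now give

$$D_n(J)\le Cw_n2^{-i(\theta-1/2)}\sqrt{j/m}.\tag{10}$$

For a unit vector $h$, set $c_k(h)=a_k\sigma(P_{n,k}^*h)$. Let $Q(h)$ consist of $m$ indices from each block, chosen to have the largest values of $c_k(h)$. By (10), the $j$-th largest value in $J_i$ is at most $Cw_n2^{-i(\theta-1/2)}(jm)^{-1/2}$. Consequently, with all indices in $(m,q]$,

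$$\sum_{k\in Q(h)}c_k(h)\le Cw_n,\qquad\sum_{k\notin Q(h)}c_k(h)^2\le\frac{Cw_n^2}m\sum_{i\ge0}i\,2^{-i(2\theta-1)}\le\frac{Cw_n^2}m.\tag{11}$$

On $\Xi^{q-m}$, define $Z(y)=\|\sum_{m<k\le q}a_kP_{n,k}y_k\|$. Since $\mathbb EZ^2\le C\sum_{k>m}a_k^2\to0$, the set $G=\{Z\le\varepsilon\}$ has probability at least $1/2$.

If $Z(y)>3\varepsilon$, let $h$ be the unit vector in the direction of the sum defining $Z(y)$. For every $y'\in G$,

$$2\varepsilon\le\sum_ka_k\langle P_{n,k}^*h,y_k-y_k'\rangle\le2\sum_{k:\,y_k\ne y_k'}c_k(h).$$

By (11), the indices outside $Q(h)$ contribute at least $\varepsilon/2$ to the last sum. Apply Talagrand's inequality with $\alpha_k$ proportional to $c_k(h)$ outside $Q(h)$ and zero on $Q(h)$. It gives

$$\mathbb P(Z>3\varepsilon)\le2\exp(-c\varepsilon^2w_n^{-2}\ln n).$$

This is summable because $w_n\to0$.

2) Put $\tau_m=t_m-t_{k_0}$ and $r_m=t_{m^+}-t_m$. If $\theta<1$ and $\beta=0$, then $\tau_m\asymp m^{1-\theta}$ and $\ln r_m\asymp m$. If $\theta=1$, then $\tau_m\asymp\ln m$ and $r_m\asymp m(\ln m)^{2\beta}$. In both cases $r_m\to\infty$, and $\ell_\theta(r_{m+1})\le C\tau_m$ for large $m$.

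For large $t$, let $m$ be the largest index with $r_m\le t$. Then $t<r_{m+1}$, so (5) and (6) give $W(\ell_\theta(t),t)\le CW(\tau_m,r_m)\to0$. ∎

Under (3), $W(\tau,t)\le Ce^{-ct}$, so (9) always holds. With Theorem 2.3, this shows that (3) is equivalent to convergence of a power step for all bounded centered error laws.

**Corollary 2.7.** *Assume $(\mathrm N_\beta)$ for some $\beta$. If one step $a/k$ is convergent, then every step $a'/k^\theta$ with $a'>0$ and $1/2<\theta\le1$ is convergent.*

*Proof.* Apply Lemma 2.2 and Theorem 2.6, noting that $\ell_\theta(t)\le\ell_1(t)$ for $t\ge e$. ∎

We now let the step be arbitrary. No monotonicity or regularity is required in the necessity part.

**Theorem 2.8.** *Assume (S), and consider the following condition.*

> **(T)** *There are numbers $d_j\ge1$ and an integer $j_0\ge0$ such that the sums $s_j=d_1+\dots+d_j$ satisfy*
> $$s_j\le T_{j+j_0}\quad(j\ge1),\qquad W(s_j,d_{j+1})\to0.$$

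*1) If (T) holds, there is a convergent admissible step. It can be taken nonincreasing and constant on explicit blocks.*

*2) If $(\mathrm N_\beta)$ holds for some $\beta$ and some admissible step is convergent, then (T) holds.*

*Proof.* 1) Put $U_j=T_{j+j_0}$. Let block $j$ consist of $U_j^4$ consecutive steps, each equal to $d_j/U_j^4$. Their sum is $d_j\ge1$, and the sum of their squares is at most $U_j^{-2}$. The step is therefore admissible. It is nonincreasing because

$$d_{j+1}U_{j+1}^{-4}\le8^{-U_j}\le U_j^{-4}\le d_jU_j^{-4}.$$

Let $n$ belong to block $j+2$, and let $m$ be the last index of block $j$. Then $t_m=s_j$ and $t_n-t_m\ge d_{j+1}$. The bound (7) is thus at most $CW(s_j,d_{j+1})$, which tends to zero. Also $\sum_{m<k\le n}a_k^2\le2U_{j+1}^{-2}$. By (8), for large $j$,

$$\sum_{n\in\text{block }j+2}\mathbb P(\|S_n\|>2\varepsilon)\le2\cdot16^{U_{j+1}}\exp(-c\varepsilon^2U_{j+1}^2).$$

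The right side is summable in $j$.

2) If the errors vanish, take $d_j=1$. Otherwise $W(1,1)>0$, since $e^{-A}$ is injective and each $f_h$ is continuous.

If $t_m-t_{k_0}\ge1$ and $t_{m^+}-t_m\le1$, then (5) shows that the expression in (6) is at least $W(1,1)/M$. Hence there is $n_1>k_0$ such that both differences are at least one for all $m\ge n_1$. Define

$$n_{j+1}=n_j^+,\qquad d_1=t_{n_1}-t_{k_0},\qquad d_{j+1}=t_{n_{j+1}}-t_{n_j}.$$

Then $d_j\ge1$ and $s_j=t_{n_j}-t_{k_0}$, and (6) gives $W(s_j,d_{j+1})\to0$.

Since $t_m\le Cm$, there is an integer $r$ with $t_m\le2rm$ and $m^+\le2^{m^r}$ for all $m\ge2$. Lemma 1.4 gives $s_j\le2rn_j\le T_{j+j_0}$. ∎

## 3. Application to Fredholm equations

Let $K$ be a bounded, self-adjoint, nonnegative and injective operator on a separable Hilbert space $H_0$. On $H=H_0\times H_0$, take

$$A=\begin{pmatrix}K&-I\\ I&K\end{pmatrix},\qquad\xi_k=(\zeta_kv,0).\tag{12}$$

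Here $v\in H_0\setminus\{0\}$, and the $\zeta_k$ are real, i.i.d. and centered, with $\operatorname{ess\,sup}|\zeta_k|=1$. Errors with a fixed profile and a random amplitude are also used in the simulation of [7].

When $K$ is an integral operator, $Ax=u$ is the Fredholm system of the second kind

$$x_1+Kx_2=u_2,\qquad x_2-Kx_1=-u_1.$$

The problem is regular: $A^*A=AA^*=(I+K^2)\oplus(I+K^2)$, so $\|A^{-1}\|\le1$. The operator $e^{-sA}$ is $e^{-sK}\oplus e^{-sK}$ composed with a rotation, so (S) follows from the spectral theorem. Condition $(\mathrm N_0)$ holds by Lemma 1.3.

For (12), every admissible step gives mean square and almost sure convergence. The first follows from (4), since $\mathbb E\|S_n\|^2=\sum_{k\le n}a_k^2\mathbb E\|P_{n,k}\xi_1\|^2\to0$ by dominated convergence. Moreover $\|I-aA\|^2\le1+a^2\|A\|^2$ for $a>0$, so $\|X_n-x_{ex}\|^2$ is an almost supermartingale and converges almost surely [14]. The failures below are therefore specific to a.co. convergence.

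Put $\varphi(t)=\|e^{-tK}v\|$. For $\tau\ge\pi$,

$$\frac\tau\pi\,\varphi(t+\tau)\le W(\tau,t)\le\tau\varphi(t).\tag{13}$$

The upper bound holds because $\varphi$ decreases. For the lower bound, take $h=(e^{-(t+\tau)K}v,0)/\varphi(t+\tau)$. Then $f_h(s)\ge|\cos s|\,\varphi(t+\tau)$ on $[t,t+\tau]$, and the integral of $|\cos s|$ over this interval is at least $\tau/\pi$.

The same argument without the cosine applies to $A=K$ with $\xi_k=\zeta_kv$. The convergence statements below thus also hold for the first-kind equation $Kx=u$.

**Corollary 3.1.** *For the problem (12), the following statements hold.*

*1) For $a>0$ and $1/2<\theta\le1$, the step $a/k^\theta$ is convergent if and only if $\ell_\theta(t)\varphi(t)\to0$.*

*2) If $\varphi(t)\le\exp(-(\ln\ln t)^\gamma)$ for some $\gamma>0$ and all large $t$, some admissible step is convergent.*

*3) If $\varphi(t)\ge(\ln\ln t)^{-\gamma}$ for some $\gamma>0$ and all large $t$, no admissible step is convergent.*

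*Proof.* 1) Use Theorem 2.6 and (13), noting that $t+\ell_\theta(t)\le2t$ for large $t$ and $\ell_\theta(2t)\sim\ell_\theta(t)$.

2) Take $d_1=e^2$ and $d_{j+1}=\exp\exp((2\ln s_j)^{1/\gamma})$. By (13), $W(s_j,d_{j+1})\le1/s_j$ for large $j$. The numbers $y_j=\ln s_j\ge2$ satisfy

$$y_{j+1}\le y_j+\exp((2y_j)^{1/\gamma})\le2^{y_j^r}$$

for a suitable integer $r$. Lemma 1.4 gives $s_j\le2^{2y_j}\le T_{j+j_0+1}$, so (T) holds.

3) If (T) held, (13) would give $s_j\varphi(s_{j+1})\to0$. For large $j$, this forces $s_{j+1}\ge\exp\exp(s_j^{1/\gamma})$, and hence $s_{j+2}\ge\exp\exp\exp s_j$. Thus $s_{j_1+2i}\ge T_{3i}$ for some $j_1$ and all $i$. This contradicts $s_j\le T_{j+j_0}$. ∎

Condition 1) is of the type known as a logarithmic source condition [3]. Here it is imposed on the error profile rather than on the solution.

**Example 3.2.** Let $H_0=L^2(0,\pi)$ and $e_i(s)=\sqrt{2/\pi}\sin(is)$. Let $K$ have the heat kernel $\sum_{i\ge1}e^{-i^2}e_i(s)e_i(s')$. Every eigenvalue of $A$ has positive real part, and $\|A\|\|A^{-1}\|\le\sqrt{1+e^{-2}}<1.07$.

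Take $v\equiv1$, so that each measurement has a random constant offset. Then

$$\varphi(t)^2=\frac8\pi\sum_{i\text{ odd}}i^{-2}\exp(-2te^{-i^2})\asymp(\ln t)^{-1/2}.$$

Indeed, the exponential factor is at least $e^{-2}$ when $i^2\ge\ln t$, and at most $e^{-2\sqrt t}$ when $i^2\le\frac12\ln t$. Corollary 3.1 gives the following table, for every $a>0$.

| Step $a/k^\theta$ | $1/2<\theta\le3/4$ | $3/4<\theta<1$ | $\theta=1$ |
|---|---|---|---|
| Almost sure convergence | yes | yes | yes |
| Almost complete convergence | no | **yes** | no |

For the same operator, take instead $\langle v,e_i\rangle^2=1/(i\ln^2(i+1))$. Then $\varphi(t)^2\ge c/\ln\ln t$ for large $t$, and no admissible step is convergent.

The last result shows that no admissible step is best for a.co. convergence, even for a fixed operator.

**Corollary 3.3.** *There are a compact $K$ and two profiles $v',v''$ such that each of the two problems (12) has a convergent admissible step, but no admissible step is convergent for both.*

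*Proof.* In an orthonormal basis $(e_i)_{i\ge1}$, put

$$Ke_i=e_i/T_{2i+2},\qquad v=\sum_{i\ge1}e_i/T_{2i}.$$

Let $v'$ and $v''$ be the parts of $v$ with odd and even indices respectively.

Consider $v'$. Let $i\ge2$ be even and put $U=T_{2i}$. The coordinates below $i$ have eigenvalues at least $1/U$. Those above $i$ have total norm at most $2/T_{2i+2}$. Hence $\varphi(t)\le C2^{-U}$ for $t\ge U^2$.

Let $(d_j)$ list the numbers $T_{2i}^2$, $i=2,4,\dots$, each four times. When $d_j=U^2=T_{2i}^2$, we have $j\ge2i-3$, and so

$$s_j\le8U^2\le T_{2i+1}\le T_{j+4},\qquad W(s_j,d_{j+1})\le CU^22^{-U}\to0.$$

Thus (T) holds. For $v''$, use $i=3,5,\dots$ and $j_0=6$.

Suppose one admissible step were convergent for both profiles. Since $S_n$ is linear in the profile, it would be convergent for $v$. Theorem 2.8 and (13) would give an increasing sequence $s_j\to\infty$ with $s_j\le T_{j+j_0}$ and $s_j\varphi(s_{j+1})\to0$, where $\varphi$ now refers to $v$.

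If $s_j$ and $s_{j+1}$ both lie in $[T_{2i},T_{2i+2}]$, the $i$-th coordinate gives $s_j\varphi(s_{j+1})\ge e^{-1}$. For large $i$, this interval therefore contains at most one term of the sequence. So at most $i+C$ terms are at most $T_{2i}$. But $s_j\le T_{j+j_0}$ supplies at least $2i-j_0$ such terms, a contradiction. ∎

## 4. Conclusion

The spectral condition of [7] is exactly what a.co. convergence requires when the bounded centered errors are otherwise arbitrary. For errors with finite-dimensional range, (S) and (9) characterize the convergent steps $a/k^\theta$, $1/2<\theta\le1$. Under the wider assumption $(\mathrm N_\beta)$, conditions (S) and (T) characterize the existence of a convergent admissible step, and the harmonic step converges only if all these power steps do.

The lower bounds concern deterministic steps satisfying (2). For $\theta<1$, we have proved the necessity of (9) only under $(\mathrm N_0)$.
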